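# Function-Counting Bounds by Projection and Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Häberle and Bölcskei bounded the number of separable dichotomies of an arbitrary finite dataset in terms of the rank and the Kruskal rank of its feature vectors. From these bounds they obtained a formula for the separation capacity on low-dimensional data. We give a short proof of the bounds, with both inequalities strict. A generic projection of the feature vectors can only lose dichotomies, and a small generic perturbation can only gain them. Cover's classical theorem counts the dichotomies in both cases, and one linear dependence in each case yields strictness. The capacity formula follows.

## 1 Introduction

The function-counting theorem of Schläfli and Cover [12, 3] states that hyperplanes through the origin realize exactly

$$C(N,n):=2\sum_{k=0}^{n-1}\binom{N-1}{k} \tag{1.1}$$

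dichotomies of $N$ vectors in general position in $\mathbb R^n$. Data with low-dimensional structure need not be in general position. For such data, Häberle and Bölcskei [5, Theorem 2.1] showed that the count lies strictly between $C(N,s)$ and $C(N,r)$ whenever the Kruskal rank $s$ and the rank $r$ satisfy $0<s<r$. This theorem underlies their formula for the separation capacity [5, Theorem 4.10] and their analysis of scattering networks [6, 7].

The proof in [5] starts from Winder's formula [14], a signed count of all subarrangements of a hyperplane arrangement. It then establishes three inequalities between numbers of even- and odd-degenerate subarrangements by deletion and contraction, with case distinctions for parities and for repeated hyperplanes. Bounds of this kind can also be extracted from matroid theory, by combining Zaslavsky's theorem [15] with inequalities for Whitney numbers [1, 4, 8, 13].

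This paper shows that the degenerate case reduces directly to the case of general position. We prove both theorems of [5].

1. We obtain the function-counting bounds from two proper inclusions between *sets* of dichotomies. The reduction involves no induction and no counting formula for degenerate arrangements. Its only input beyond elementary algebra is the classical count (1.1).
2. We deduce the capacity formula for every measurable feature map, without assuming $\sigma$-finiteness. This step is a condensed form of the deduction in [5, 6].

The ingredients are familiar. The non-strict upper bound is classical (see, e.g., [9]), as is the device of perturbing into general position. Generic projection is the geometric form of matroid truncation, and our two inclusions are instances of strong and weak maps of oriented matroids [2]. Lemma 2.3 adapts the textbook computation of the VC dimension of halfspaces [11, Theorem 9.2]. Our contribution is the observation that these ingredients give the whole theorem, including strictness.

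Section 2 proves the bounds, and Section 3 treats the separation capacity. Appendix A collects notation. Appendix B contains the standard proof of (1.1), so that the argument is self-contained.

## 2 Function-counting bounds

Let $E\subseteq\mathbb R^M$ and $\Phi\colon E\to\mathbb R^{M'}$ be arbitrary, and let $F=(f_1,\dots,f_N)\in E^N$. A *dichotomy* of $F$ is a vector of labels $\sigma\in\{\pm1\}^N$. For a real matrix $X$ with columns $x_1,\dots,x_N$, set

$$\mathcal D(X):=\bigl\{\sigma\in\{\pm1\}^N:\ \text{there is a } w \text{ with } \sigma_k\langle x_k,w\rangle>0 \text{ for all } k\bigr\}.$$

We say that such a $w$ *realizes* $\sigma$. Equivalently, $\mathcal D(X)$ lists the open orthants of $\mathbb R^N$ that meet the row space of $X$.

From now on, $X$ is the matrix with columns $\Phi(f_1),\dots,\Phi(f_N)$. The number of $\Phi$-separable dichotomies of $F$ is then $C_F:=|\mathcal D(X)|$. Let $r$ be the rank of $X$. Let $s$ be its Kruskal rank, that is, the largest $s\le N$ for which any $s$ columns are linearly independent.

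**Theorem 2.1** (Häberle and Bölcskei [5, Theorem 2.1]).

- (a) *If $s=0$, then $C_F=0$.*
- (b) *If $0<s=r$, then $C_F=C(N,s)$.*
- (c) *If $0<s<r$, then $C(N,s)<C_F<C(N,r)$.*

*Remark 2.2.* For (c), we will find matrices $Y\in\mathbb R^{s\times N}$ and $Z\in\mathbb R^{r\times N}$, both in general position, such that

$$\mathcal D(Y)\subsetneq\mathcal D(X)\subsetneq\mathcal D(Z).$$

All generic choices below rest on the fact that a nonzero real polynomial cannot vanish on a nonempty open set. Applied to a product, this gives:

> **(G)** For finitely many nonzero polynomials on $\mathbb R^m$, the points at which none of them vanishes are dense.

Both inclusions will be proper because of the next lemma.

**Lemma 2.3.** *Let $U$ and $V$ be real matrices with $N$ columns, where $V$ has no zero column. Suppose that, for some $K\subseteq\{1,\dots,N\}$, the columns $(u_k)_{k\in K}$ are linearly dependent and the columns $(v_k)_{k\in K}$ are linearly independent. Then $\mathcal D(U)\ne\mathcal D(V)$.*

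*Proof.* Write a dependence as $\sum_{k\in K}c_k\sigma_ku_k=0$, where $\sigma_k\in\{\pm1\}$ and the $c_k\ge0$ are not all zero. By independence, there is a $w$ with $\langle v_k,w\rangle=\sigma_k$ for all $k\in K$. By (G), a small change of $w$ keeps these signs and makes all $N$ inner products $\langle v_k,w\rangle$ nonzero. Hence $(\sigma_k)_{k\in K}$ extends to some $\sigma\in\mathcal D(V)$. If a vector $w'$ realized $\sigma$ for $U$, we would have

$$0=\sum_{k\in K}c_k\sigma_k\langle u_k,w'\rangle>0.$$

Thus $\sigma\notin\mathcal D(U)$. ∎

*Proof of Theorem 2.1.* (a) If $s=0$, then $X$ has a zero column, so $\mathcal D(X)=\emptyset$.

For (b) and (c), keep only $r$ rows of $X$ that span its row space. This changes neither $\mathcal D(X)$ nor the linear dependences among the columns. We may therefore assume $X\in\mathbb R^{r\times N}$. As $s>0$, no column is zero.

(b) If $s=r$, then $X$ is in general position, and Theorem B.1 applies.

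(c) *Step (c.1): Lower bound, by projection.* For each set $K$ of $s$ column indices, $T\mapsto\det(TX_K)$ is a polynomial on $\mathbb R^{s\times r}$. It is nonzero, since it equals $1$ at a left inverse of $X_K$. By (G), we can choose $T$ such that $Y:=TX$ is in general position.

The row space of $Y$ lies in that of $X$, so $\mathcal D(Y)\subseteq\mathcal D(X)$. Since $r>s$, some $s+1$ columns of $X$ are independent. The corresponding columns of $Y$ lie in $\mathbb R^s$ and are therefore dependent. By Lemma 2.3, the inclusion is proper, and Theorem B.1 gives

$$C(N,s)=|\mathcal D(Y)|<C_F.$$

*Step (c.2): Upper bound, by perturbation.* Fix a realizing vector $w_\sigma$ for each $\sigma\in\mathcal D(X)$. The finitely many strict inequalities $\sigma_k\langle x_k,w_\sigma\rangle>0$ persist under small changes of $X$. Hence $\mathcal D(X)\subseteq\mathcal D(Z)$ for all $Z\in\mathbb R^{r\times N}$ sufficiently close to $X$. By (G), applied to the $r\times r$ minors, we can choose such a $Z$ in general position.

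Since $s<r\le N$, the definition of $s$ provides $s+1$ dependent columns of $X$. The corresponding columns of $Z$ are independent, because $s+1\le r$. By Lemma 2.3, the inclusion is proper, and Theorem B.1 gives

$$C_F<|\mathcal D(Z)|=C(N,r).\qquad ∎$$

## 3 Separation capacity on low-dimensional datasets

Fix $\alpha\ge0$. Let $E\subseteq\mathbb R^M$ be $\mathcal H^\alpha$-measurable with $\mathcal H^\alpha(E)>0$, and let $\Phi\colon E\to\mathbb R^{M'}$ be measurable. The dimension $\alpha$ is called $s$ in [5]; we reserve that letter for the Kruskal rank.

A statement holds for *almost every* $F\in E^N$ if it holds for $\mathcal H^\alpha$-a.e. $f_1$, for $\mathcal H^\alpha$-a.e. $f_2$, …, for $\mathcal H^\alpha$-a.e. $f_N$. Each exceptional set may depend on the earlier points. Remark 3.3 relates this to product measures.

**Definition 3.1** ([5, Definition 4.1]). The *separation capacity* $\mathcal{SC}^\alpha(\Phi)$ is the largest $N\in\mathbb N$ such that $C_F\ge2^{N-1}$ for almost every $F\in E^N$. It is $0$ if no $N$ has this property.

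**Theorem 3.2** (Häberle and Bölcskei [5, Theorem 4.10]). *We have $\mathcal{SC}^\alpha(\Phi)=2d$, where*

$$d:=\min\bigl\{\dim\operatorname{span}\Phi(A):\ A\subseteq E\text{ measurable},\ \mathcal H^\alpha(A)>0\bigr\}.$$

*Proof.* For $N\ge\max\{2d,1\}$, the symmetry of the binomial coefficients gives

$$C(N,d)=\sum_{k=0}^{d-1}\binom{N-1}{k}+\sum_{k=N-d}^{N-1}\binom{N-1}{k}.$$

The two index ranges are disjoint. They cover $\{0,\dots,N-1\}$ if $N=2d$, and they omit $k=d$ if $N>2d$. Consequently,

$$C(N,d)=2^{N-1}\ \text{ if }N=2d,\qquad C(N,d)<2^{N-1}\ \text{ if }N>2d. \tag{3.1}$$

*Upper bound.* Let $N>2d$, and let $A$ attain the minimum defining $d$. Every $F\in A^N$ has $r\le d$, so Theorem 2.1 and (3.1) yield $C_F\le C(N,d)<2^{N-1}$. A statement that holds almost everywhere holds for some tuple in $A^N$, since $f_1,\dots,f_N$ can be chosen successively in $A$ outside the exceptional nullsets. Hence $\mathcal{SC}^\alpha(\Phi)\le2d$. This also settles the case $d=0$.

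*Lower bound.* Let $d\ge1$ and $N=2d$. By the minimality of $d$, the preimage under $\Phi$ of any subspace of dimension less than $d$ is a nullset. Thus, given $f_1,\dots,f_{k-1}$, for almost every $f_k$ the vector $\Phi(f_k)$ avoids the finitely many subspaces spanned by fewer than $d$ of the vectors $\Phi(f_1),\dots,\Phi(f_{k-1})$. These subspaces include $\{0\}$.

When this holds for every $k$, any $d$ of the feature vectors are independent, because each lies outside the span of its predecessors among them. Almost every $F$ therefore has $s\ge d$. Theorem 2.1 and (3.1) now give $C_F\ge C(N,s)\ge C(N,d)=2^{N-1}$. ∎

*Remark 3.3 (Product measures).* For each $\sigma$, the condition $\sigma\in\mathcal D(X)$ is open in $X$, so $F\mapsto C_F$ is product measurable. If $\mathcal H^\alpha$ is $\sigma$-finite on $E$, Tonelli's theorem therefore identifies our "almost every" with the usual one for $(\mathcal H^\alpha)^N$.

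Without $\sigma$-finiteness, product measures need not be unique, and the iterated meaning is the one used in the proof of [5, Lemma 4.6]. It cannot be replaced by the outer measure defined through countable covers by rectangles. To see this, take $E=[0,1]$, $\alpha=1/2$, and $\Phi(f)=(1,f)^{\mathsf T}$, so that $d=2$. On the diagonal of $E^4$ we have $C_F=2<8$. Every countable cover of that diagonal by rectangles contains one whose sides all have positive outer Lebesgue measure, and hence infinite $\mathcal H^{1/2}$-measure. The diagonal is thus not null in that sense.

*Remark 3.4 (Exact counts).* In the $\sigma$-finite case, [5] gives another derivation of the capacity formula through the exact dichotomy counts in its Section 3. We neither use nor reprove those counts, which require a stronger genericity hypothesis than the one stated there. For example, the $2$-sparse vectors $(1,-1,0)$, $(0,1,-1)$, $(-1,0,1)$ satisfy [5, Assumption 3.1], and [5, Proposition 3.2] assigns them $8$ dichotomies. They have $s=r=2$, however, so the number is $C(3,2)=6$.

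## Appendix A Notation

We write $\mathbb N=\{1,2,\dots\}$, and $|S|$ for the cardinality of a finite set $S$. The Euclidean inner product is $\langle\cdot,\cdot\rangle$, and $\mathcal H^\alpha$ is the $\alpha$-dimensional Hausdorff measure. For a matrix $X$, the submatrix formed by the columns with indices in $K$ is $X_K$. Columns are counted with multiplicity. The empty family spans $\{0\}$, and empty sums vanish, so $C(N,0)=0$. We set $\binom nk=0$ for $k>n$. By (1.1), $C(N,n)$ is nondecreasing in $n$.

## Appendix B Cover's function-counting theorem

A matrix with $n$ rows is in *general position* if every family of at most $n$ of its columns is linearly independent. The following result and its proof are classical; see also [10].

**Theorem B.1** ([12, 3]). *Let $n,N\in\mathbb N$. If $U\in\mathbb R^{n\times N}$ is in general position, then $|\mathcal D(U)|=C(N,n)$.*

*Proof.* Both sides equal $2$ if $N=1$ or $n=1$. Let $N,n\ge2$, and argue by induction on $N$. Let $U'$ consist of the first $N-1$ columns of $U$, and let the rows of $P\in\mathbb R^{(n-1)\times n}$ form a basis of $H:=\{u_N\}^\perp$.

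The vectors realizing a given $\sigma\in\mathcal D(U')$ form a nonempty open convex set. If this set meets $H$, then $\sigma$ has two extensions in $\mathcal D(U)$; otherwise it has exactly one. The set meets $H$ precisely when $\sigma\in\mathcal D(PU')$.

The matrix $U'$ is in general position. So is $PU'$: as $\ker P=\mathbb Ru_N$, a dependence among at most $n-1$ of its columns would give one among at most $n$ columns of $U$. By the induction hypothesis and Pascal's rule,

$$|\mathcal D(U)|=|\mathcal D(U')|+|\mathcal D(PU')|=C(N-1,n)+C(N-1,n-1)=C(N,n).\qquad ∎$$
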